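# Multiple Depot Ring Star Problem: A Constant Integrality Gap in the Euclidean Plane for Monotone Assignment Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** The Multiple Depot Ring-Star Problem (MDRSP) asks for cycles, each through one depot, and for an assignment of every unvisited customer to a visited customer or a depot, at minimum total cost. Exact algorithms for it are built on a linear relaxation with connectivity constraints. We prove that this relaxation is within an absolute constant factor of the optimum when the vertices lie in the plane, routing costs are Euclidean, and the assignment cost of each customer is a nondecreasing function of distance. This function may be different for every customer, visiting a customer may carry any nonnegative cost, and the number of depots is unrestricted. The proof is a randomized polynomial-time rounding algorithm that never reads the assignment costs. It also gives a constant-factor approximation for the planar Euclidean covering tour problem with vertex weights and overlapping disks of arbitrary radii. The result fails in three dimensions: with many depots, the gap can be logarithmic in the number of customers, and approximation within some logarithmic factor is NP-hard.

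## 1 Introduction

The Multiple Depot Ring-Star Problem (MDRSP) models networks in which some customers are joined to depots by rings and the others are attached by direct links. In data collection, the rings are vehicle routes and the links are radio transmissions from sensors that no vehicle visits. The two kinds of cost then behave very differently. Travel is paid per unit length. The cost of a transmission depends on the sensor, may grow like a high power of the distance, and becomes prohibitive beyond the sensor's range.

Polyhedral studies and branch-and-cut algorithms are available for the single depot problem [16] and for the multiple depot TSP [3]. Sundar and Rathinam [20] extend both to the MDRSP. Their model allows general assignment costs. In their 60 planar test instances these costs are proportional to distance, and the root bound always exceeds 97% of the optimum. This leaves open which assignment costs the relaxation can be trusted with. Some restriction is necessary, since unrestricted costs can encode set cover.

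When assignment costs are proportional to distance, constant guarantees follow from work on connected facility location [9,21]. For the metric multiple depot TSP, the authors in [25] obtain the ratio $1+1/\sqrt2$. The facility location arguments serve a customer from a vertex several times farther away than the one it was meant to use. This gives no bound once a customer has a range limit.

Range limits lead to the *covering tour problem* [12], which in the plane is the discrete TSP with disk neighborhoods. The authors in [10] give constant factors for disks that are disjoint or of comparable size. For general families, the polynomial or nearly polynomial algorithms we know of have polylogarithmic ratios, obtained by group Steiner tree methods [1,11]. Two related problems have constant factors for arbitrary disks. One is weighted hitting set, which has no routing cost [5]. The other is the continuous problem, in which the tour may touch a disk anywhere and pays only for its length [8].

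In this article, we show that the relaxation of [20] has a constant integrality gap in the Euclidean plane for all assignment costs that are monotone in distance, with arbitrary visiting costs (Theorem 1 and Corollary 1). To our knowledge, neither a constant gap nor a polynomial-time constant-factor algorithm has been published for this class, even for one depot, pure range limits and no visiting costs. We also show that neither conclusion extends to three dimensions, the second unless P = NP (Theorem 2).

The outline of our algorithm follows Dumitrescu and Tóth [8]: build a backbone, divide the plane into cells whose size is proportional to their distance from it, and choose cells by solving a covering problem. In their setting, the boundary of a chosen cell meets every relevant disk that meets the cell. Here only input vertices can be used, and each has its own price, so a cell may serve a disk only fractionally. Two ingredients deal with this. Proposition 1 rounds covering programs whose coefficients are the masses that disks cut from separated clusters. Lemma 7 shows that the vertices selected in a cell can be thinned to a set with a short tour, without uncovering any large disk.

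## 2 Problem Description

Let $D\neq\emptyset$ be the set of depots, $T$ the set of customers, $u=|T|$ and $V=D\cup T$. The vertices are distinct points of Euclidean space, which is the plane except in Sec. 6. The set $E$ contains all edges with at least one end in $T$. The routing cost of $e=(i,j)$ is its length $l_e=l_{ij}$. A common scale factor on the routing costs, as used in [20], can be absorbed into the assignment costs.

A *ring system* is a collection of vertex-disjoint cycles, each containing exactly one depot. A ring may consist of a depot and one customer joined by two copies of an edge, and a depot need not lie on a ring. A visited customer $i$ pays the *visiting cost* $d_{ii}\ge0$. An unvisited customer $i$ is assigned to a depot or a visited customer $j$ and pays $d_{ij}\ge 0$. The MDRSP is to minimize the length of the rings plus these payments.

We call the assignment costs *monotone* if
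$$l_{ij}\le l_{ik}\ \Longrightarrow\ d_{ij}\le d_{ik}\qquad\text{for all } i\in T,\ j,k\in V\setminus\{i\}.$$
No condition relates different customers, and none is placed on $d_{ii}$. We write $B(v,r)$ for the closed disk with center $v$ and radius $r\ge0$.

## 3 Mathematical Formulation

The variable $x_e$ counts the uses of edge $e$. The variable $y_{ij}$ indicates that $i$ is assigned to $j$, and $y_{ii}$ indicates that $i$ is visited. Let $\delta(S)$ be the set of edges with exactly one end in $S$. Write $l(x)=\sum_e l_ex_e$, and $y_i(S)=\sum_{j\in S\cap V}y_{ij}$ for any set of points $S$. We use the following part of the relaxation in [20]:

$$\text{Minimize}\quad l(x)+\sum_{i\in T}\sum_{j\in V}d_{ij}y_{ij}\tag{1}$$
subject to
$$x(\delta(i))=2y_{ii}\qquad\forall i\in T,\tag{2}$$
$$y_i(V)=1\qquad\forall i\in T,\tag{3}$$
$$x(\delta(S))\ge 2y_i(S)\qquad\forall S\subseteq T,\ i\in S,\tag{4}$$
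$$x\ge0,\quad y\ge0.\tag{5}$$

Constraints (4) are separated by minimum cuts [20], so the program can be solved in polynomial time. Irrational lengths may first be rounded up within a factor of two, which affects only the constants. We count elementary geometric operations at unit cost. Our upper bounds remain true when further valid inequalities are added.

### 3.1 Implied inequalities

The following facts appear in [16,20].

**Lemma 1** *Every solution of (2)–(5) satisfies $y_{ij}\le y_{jj}$ for all $i,j\in T$, and $x(\delta(S))\ge2y_i(S)$ for all $i\in T$ and $S\subseteq T$.*

*Proof* For $i\ne j$, (2) and (4) with $S=\{i,j\}$ give $y_{ij}\le y_{jj}-x_{ij}$. For $i\notin S$, they give $x(\delta(S))\ge x(\delta(S\cup\{i\}))-x(\delta(i))\ge 2y_i(S)$. □

### 3.2 Strength of the relaxation

Given a solution $(x,y)$ of (2)–(5) and $\theta\in(0,1)$, define the filtering radii of [18]:
$$r_i=\min\{r\ge0:\ y_i(B(i,r))\ge\theta\},\qquad B_i=B(i,r_i).$$

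**Theorem 1** *There is an absolute constant $K\ge1$ with the following property. Let $V$ lie in the Euclidean plane, let $(x,y)$ satisfy (2)–(5), and let $\theta\in(0,1)$. Then there is a random ring system such that*

1. *with probability one, every disk $B_i$ contains a depot or a visited customer,*
2. *the expected length of the rings is at most $K\,l(x)/\theta$, and*
3. *each customer $j$ is visited with probability at most $Ky_{jj}/\theta$.*

*It can be sampled in expected time polynomial in $|V|$ and $1/\theta$.*

The proof occupies Secs. 4 and 5. We first derive its consequences.

**Corollary 1** *For planar Euclidean instances with monotone assignment costs, the optimum of the MDRSP is at most $2K$ times the value of (1)–(5). These instances admit a randomized polynomial-time constant-factor approximation.*

*Proof* Assign each unvisited customer $i$ to a depot or visited customer $j\in B_i$. Then $0<l_{ij}\le r_i$. The vertices $k$ with $l_{ik}\ge r_i$ carry $y_i$-mass more than $1-\theta$, and each has $d_{ik}\ge d_{ij}$. Therefore
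$$d_{ij}\le\frac1{1-\theta}\sum_{k\ne i}d_{ik}y_{ik}.\tag{6}$$
By properties 2 and 3, the expected routing and visiting cost is at most $(K/\theta)\big(l(x)+\sum_jd_{jj}y_{jj}\big)$. Take $\theta=1/2$. □

**Corollary 2** *Let $P$ be a finite set of points in the Euclidean plane with nonnegative weights. Let finitely many closed disks of arbitrary radii be given, each meeting $P$. There is a randomized polynomial-time constant-factor approximation for finding a tour with vertices in $P$ and a vertex in every disk, minimizing length plus vertex weight.*

*Proof* Try each point of $P$ as the single depot. Delete the disks containing it, and among concentric disks keep the smallest. The customers are the other points of $P$ and the remaining centers. Visiting costs are the weights, and all other $d_{ij}$ are zero. Fix $y_{jj}=0$ for $j\notin P$, and $y_{ij}=0$ when $i$ is a center and $j$ lies outside its disk.

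If the depot lies on an optimal tour, that tour is feasible for this program. For a center $i$, the disk $B_i$ lies in the given disk. By property 3, only points of $P$ are visited. The claim follows from Theorem 1 with $\theta=1/2$. □

*Remark 1* Inequality (6) holds for each customer in every outcome. Suppose that, as in the median cycle problem [17], the ring length is minimized subject to a budget on the assignment cost of the unvisited customers. Add the budget to the relaxation and take $\theta=\varepsilon/(1+\varepsilon)$. For planar instances with monotone costs, the expected length is then at most $K(1+1/\varepsilon)$ times the optimum, and the budget is exceeded by a factor of at most $1+\varepsilon$.

## 4 Analysis of a Covering Polyhedron

A finite family $\mathcal C$ of finite planar sets, called *clusters*, is *separated* if its members lie in pairwise disjoint closed disks. Radius zero is allowed. Let $\mu$ assign a nonnegative mass to each point of each cluster. For a closed disk $B$, put
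$$a_{BC}=\min\{1,\mu(B\cap C)\}.$$

**Proposition 1** *There is an absolute constant $K_0$ with the following property. Let $\mathcal C$ be separated, let $\mathcal B$ be a finite family of closed disks, and let $w\in\mathbb R_+^{\mathcal C}$ satisfy $\sum_Ca_{BC}w_C\ge1$ for all $B\in\mathcal B$. Then there is a random $m\in\mathbb Z_+^{\mathcal C}$ that always satisfies the same inequalities and has $\mathbb E\,m_C\le K_0w_C$ for every $C$. It can be sampled in expected time polynomial in the input size and $\sum_Cw_C$.*

For singletons of unit mass, this is the quasi-uniform sampling theorem of [5,23]. We use the repeated halving method of those papers; see also [2] for multi-covers. The additional difficulty is that clusters may have arbitrarily many points and the coefficients may take arbitrarily many scales. We work with the level sets
$$H_t(B)=\{C\in\mathcal C:\ \mu(B\cap C)\ge t\},\qquad t>0.$$
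For fixed $t$ and $U\subseteq\mathcal C$, the sets $H_t(B)\cap U$ are called the *traces on $U$*.

**Lemma 2** *Let $\mathcal C$ be separated. For every $t>0$ and $U\subseteq\mathcal C$, the two-element traces on $U$ form a planar graph.*

The proof is in the Appendix. The next lemma is an application of the sampling argument of Clarkson and Shor [6].

**Lemma 3** *Fix $t>0$, $U\subseteq\mathcal C$ and an integer $s\ge1$. In any family of distinct nonempty traces on $U$ of size at most $s$, each trace can be given one of its elements as its owner, so that no cluster owns more than $(18s)^4$ traces.*

*Proof* It suffices to find a cluster in $U$ that lies in at most $(18s)^4$ members of the family. We make it their owner and continue with the other members, which are traces on the rest of $U$. The case $s=1$ is trivial, so let $s\ge2$.

Call two clusters *partners* if some member of the family contains both. Form $U'\subseteq U$ by keeping each cluster independently with probability $1/s$. A given pair of partners is a trace on $U'$ with probability at least $s^{-2}(1-1/s)^{s-2}\ge1/(\mathrm es^2)$. By Lemma 2, the expected number of two-element traces on $U'$ is at most $3|U|/s$. Hence there are at most $3\mathrm es|U|$ pairs of partners, and some cluster $C$ has at most $17s$ partners.

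A member containing $C$ is determined by its intersection with the set of partners of $C$. No five clusters are shattered by the traces, since $K_5$ is not planar. Sauer's lemma [19] states that such a set system has at most $\sum_{k\le4}\binom nk$ different intersections with an $n$-element set. So at most $(17s+1)^4\le(18s)^4$ members contain $C$. □

For $m\in\mathbb Z_+^{\mathcal C}$ and $L\subseteq\mathcal C$, write $m(L)=\sum_{C\in L}m_C$, and define
$$\Phi_B(m)=\sum_{k\ge0}2^{-k}\,m\big(H_{2^{-k}}(B)\big).$$
If $\mu(B\cap C)>0$, the coefficient of $m_C$ is $2^{1-k}$, where $k\ge0$ is least with $2^{-k}\le\mu(B\cap C)$. Otherwise it is zero. Thus
$$\sum_Ca_{BC}m_C\le\Phi_B(m)\le2\sum_Ca_{BC}m_C.\tag{7}$$

**Lemma 4** *There is an absolute constant $b_0\ge12^4$ with the following property. Let $b\ge b_0$ and $\eta=b^{-1/4}$. If $m\in\mathbb Z_+^{\mathcal C}$ has $\Phi_B(m)\ge b$ for all $B\in\mathcal B$, then there is a random $m'\in\mathbb Z_+^{\mathcal C}$ with*
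$$\Phi_B(m')\ge(\tfrac12-3\eta)\,b\ \text{ always, for all }B\in\mathcal B,\qquad \mathbb E\,m'_C\le(\tfrac12+\eta)\,m_C\ \text{ for all }C.$$

*Proof* Let $U$ be the support of $m$, and put $s_k=\eta b\,2^{k/2}$. For integers $k\ge0$ and $s\ge s_k$, let $\mathcal F_{k,s}$ be the family of distinct sets $L=H_{2^{-k}}(B)\cap U$, $B\in\mathcal B$, with $m(L)=s$. These sets are nonempty and have at most $s$ elements. Choose owners in each family by Lemma 3.

Draw independent binomial variables $m''_C\sim\mathrm{Bin}(m_C,\frac12)$. A set $L\in\mathcal F_{k,s}$ *fails* if $m''(L)<(\frac12-\eta)s$. By Hoeffding's inequality, this has probability at most $\exp(-2\eta^2s)$. Obtain $m'$ from $m''$ by adding $s$ to the owner of each failing set of each family $\mathcal F_{k,s}$.

Now $m'(L)\ge(\frac12-\eta)m(L)$ for every set in every family. The terms of $\Phi_B(m)$ with $m(H_{2^{-k}}(B))<s_k$ sum to at most $\sum_k2^{-k}s_k\le4\eta b$. Therefore
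$$\Phi_B(m')\ge(\tfrac12-\eta)(1-4\eta)\,b\ge(\tfrac12-3\eta)\,b.$$

It remains to bound the additions. Every relevant $s$ is at least $b^{3/4}$, so $\eta^2s\ge s^{1/3}$. For a given $s$, at most $1+2\log_2s\le2s$ values of $k$ have $s_k\le s$. The expected amount added to a cluster is thus at most
$$\sum_{s\ge b^{3/4}}2s\cdot(18s)^4\cdot s\cdot\exp(-2s^{1/3}).$$
This sum decreases faster than any power of $b$. It is therefore at most $\eta$ for all $b\ge b_0$, if $b_0$ is large enough. Only clusters in $U$ receive additions, and for them $\eta\le\eta m_C$. □

*Proof of Proposition 1* Put $b_1=\max\{b_0,|\mathcal C|\}$ and start with $m_C=\lfloor2b_1w_C\rfloor$. Since $a_{BC}\le1$, (7) gives $\Phi_B(m)\ge2b_1-|\mathcal C|\ge b_1$. While $b_h\ge b_0$, apply Lemma 4 with $\eta_h=b_h^{-1/4}$, and set $b_{h+1}=(\frac12-3\eta_h)b_h$.

Since $\eta_h\le1/12$, we have $b_h/4\le b_{h+1}\le b_h/2$. The process stops after $O(\log b_1)$ rounds at a value $b^*\in[b_0/4,b_0)$. By (7), the final vector satisfies $\sum_Ca_{BC}m_C\ge b^*/2\ge1$. Also $\sum_h\eta_h\le\frac1{12}(1-2^{-1/4})^{-1}<9/16$. Hence
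$$\mathbb E\,m_C\le2b_1w_C\prod_h(\tfrac12+\eta_h)=2b^*w_C\prod_h\frac{\frac12+\eta_h}{\frac12-3\eta_h}\le2b_0w_C\prod_h(1+16\eta_h)\le2\mathrm e^9b_0\,w_C.$$

In each round, only levels with $s_k\le m(\mathcal C)$ matter, and each has at most $|\mathcal B|$ sets. The round uses $m(\mathcal C)$ coin tosses, and $\mathbb E\,m(\mathcal C)\le2b_1\sum_Cw_C$ throughout. This gives the running time. □

## 5 Rounding Algorithm

In this section, we prove Theorem 1. A customer $i$ is *active* if $B_i$ contains no depot. Property 1 is automatic for the other customers.

We regard edges as straight segments. We will repeatedly use the standard fact that a 1-Lipschitz function $h$ on a segment $\sigma$ satisfies
$$\int_{\mathbb R}\#\{v\in\sigma:\ h(v)=\tau\}\,d\tau\le\operatorname{length}(\sigma).\tag{8}$$

### 5.1 Construction of a backbone

Start with $Z=D$. Scan the active customers in order of nondecreasing $r_i$, and add $i$ to $Z$ if its distance from the current set $Z$ exceeds $4r_i$. The added customers are called *anchors*. Let $g(v)$ be the distance from a point $v$ to the final set $Z$. By construction,
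$$g(i)\le4r_i\ \text{ for active } i,\qquad l_{iv}>4r_i\ \text{ for every anchor } i \text{ and every } v\in Z\setminus\{i\}.\tag{9}$$

**Lemma 5** *There is a forest $F$ on $Z$ with exactly one depot in each tree and length at most $2\,l(x)/\theta$.*

*Proof* We use a moat argument, as in [13]. For $t>0$, join two points of $Z$ if their distance is at most $t$. Let $\kappa(t)$ be the number of components without a depot. Kruskal's algorithm, with the depots identified, gives a forest of length $\int_0^\infty\kappa(t)\,dt$.

Call such a component *good* if it contains an anchor $i$ with $2r_i\le t$, and let $\kappa'(t)$ count the good components. Every other such component contains an anchor with $t<2r_i$. By (9), an anchor $i$ forms a good component by itself for $2r_i\le t\le4r_i$. Hence
$$\int(\kappa-\kappa')\le\sum_{i\in Z\setminus D}2r_i\le\int\kappa'.$$

For a good component $W$, let $N_W$ be the set of points within distance $t/2$ of $W$. These sets are pairwise disjoint and contain no depot. Each contains $B_i$ for one of its anchors, so (4) gives $x(\delta(V\cap N_W))\ge2\theta$. Every edge of this cut has a point at distance exactly $t/2$ from $W$. That point lies in $N_W$ and has $g=t/2$. Therefore
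$$\sum_ex_e\,\#\{v\in e:\ g(v)=t/2\}\ge2\theta\,\kappa'(t).$$
Integrating over $t$ and using (8) gives $\int\kappa'\le l(x)/\theta$. □

The anchors may be expensive to visit. They serve only as waypoints, and will be shortcut unless they are selected in Sec. 5.3.

### 5.2 Partition into clusters

While some customer is unclustered, choose an unclustered customer $o$ with largest $g(o)$. Form a cluster $C$ from all unclustered customers in $B(o,g(o)/16)$. Write
$$o_C=o,\qquad\rho_C=g(o)/16,\qquad \Omega_C=B(o_C,2\rho_C),\qquad z_C=\max_{i\in T}y_i(C)\le1.$$
Each anchor forms a singleton cluster with $\rho_C=0$. All other clusters have $\rho_C>0$.

**Lemma 6** *The clusters can be divided into $\chi=162$ classes so that the disks $\Omega_C$ within a class are pairwise disjoint. Moreover, $\sum_C\rho_Cz_C\le\chi\,l(x)/2$.*

*Proof* If $\Omega_{C'}$ meets $\Omega_C$, then $16|\rho_C-\rho_{C'}|\le2\rho_C+2\rho_{C'}$, because $g$ is 1-Lipschitz. So $\frac79\rho_C\le\rho_{C'}\le\frac97\rho_C$. In particular, a disk of radius zero meets no other.

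Let $\rho_C>0$, and consider all clusters whose disks meet $\Omega_C$, including $C$. Their centers lie within $\frac{32}7\rho_C$ of $o_C$. By the greedy construction, they are more than $\frac79\rho_C$ apart. Comparing areas, there are at most $\big((\frac{32}7+\frac7{18})/\frac7{18}\big)^2<163$ of them. Greedy coloring gives the classes.

For $\rho_C<\tau<2\rho_C$, the set $S=V\cap B(o_C,\tau)$ contains $C$ and no depot. By Lemma 1, $x(\delta(S))\ge2z_C$. Applying (8) to the distance from $o_C$ gives
$$\sum_ex_e\operatorname{length}(e\cap\Omega_C)\ge2\rho_Cz_C.$$
Over one class, the left-hand sides sum to at most $l(x)$. □

### 5.3 Selection of clusters and customers

Discard the clusters with $z_C=0$. Give each customer $j$ of a remaining cluster $C$ the mass $\mu(j)=y_{jj}/z_C$. For an active customer $i$, Lemma 1 gives
$$\sum_Ca_{B_iC}\,z_C=\sum_C\min\Big\{z_C,\sum_{j\in B_i\cap C}y_{jj}\Big\}\ge\sum_Cy_i(B_i\cap C)\ge\theta.$$
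Some class contributes at least $\theta/\chi$ to the left-hand side. Allot $B_i$ to such a class.

Each class is a separated family. Apply Proposition 1 to each class and its allotted disks, with $w_C=\chi z_C/\theta$. We obtain random integers $m_C\ge0$ with
$$\sum_Ca_{B_iC}\,m_C\ge1\ \text{ for all active } i,\qquad\mathbb E\,m_C\le K_0\chi z_C/\theta.\tag{10}$$

Next, put $w'_j=\min\{1,m_C\mu(j)\}$ for $j\in C$. Since $a_{B_iC}\le\mu(B_i\cap C)$, (10) implies $\sum_{j\in B_i}w'_j\ge1$ for every active $i$. Apply Proposition 1 again, now to the individual customers as singletons of unit mass, with the vector $w'$. Let $Q$ be the support of the resulting integer vector.

The set $Q$ meets $B_i$ for every active $i$. With probability one, it meets only clusters with $m_C\ge1$. For $j\in C$,
$$\Pr[j\in Q]\le K_0\,\mu(j)\,\mathbb E\,m_C\le K_0^2\chi\,y_{jj}/\theta.\tag{11}$$

### 5.4 Construction of the rings

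A tour through $Q\cap C$ may be much longer than $\rho_C$. The next lemma shows that a suitable subset is enough.

**Lemma 7** *Let $P\subseteq B(o,\rho)$ be finite and nonempty, with $\rho>0$. In polynomial time one can find a nonempty $P'\subseteq P$ and a closed walk on $P'$ of length at most $4\pi\rho$, such that every closed disk of radius at least $3\rho$ that meets $P$ also meets $P'$.*

*Proof* Take $o$ as the origin and let $\Omega=B(o,2\rho)$. Let $R_q$ be the closed Voronoi region of $q\in P$. For a Voronoi edge $f$ between $R_q$ and $R_{q'}$, put $h_f=|q-q'|$.

The constant vector field $q$ has zero flux through the boundary of $R_q\cap\Omega$. Sum these identities over $q$. On $f$, the outward normal of $R_q$ is $(q'-q)/h_f$, so the two sides of $f$ together contribute $-h_f$ per unit length. The boundary of $\Omega$ contributes at most $\rho$ per unit length. Therefore
$$\sum_fh_f\operatorname{length}(f\cap\Omega)\le4\pi\rho^2.$$

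Let $\Gamma_\tau$ be the circle of radius $\tau$ about $o$. By (8), the average of $\sum_fh_f\,\#(f\cap\Gamma_\tau)$ over $\tau\in(\rho,2\rho)$ is at most $4\pi\rho$. This sum changes only at the $O(|P|)$ radii for which $\Gamma_\tau$ passes through a Voronoi vertex or is tangent to an edge. Choose any other $\tau\in(\rho,2\rho)$ for which it is at most $4\pi\rho$.

Let $P'$ consist of the points whose regions meet $\Gamma_\tau$. Listing the regions in order along $\Gamma_\tau$ gives a closed walk through $P'$ whose length is that sum.

Now let $B(v,r)$ meet $P$, with $r\ge3\rho$. If $|v|\le2\rho$, the disk contains all of $P$. Otherwise, it contains a point $q\in P$ nearest to $v$. The segment from $q$ to $v$ lies in the convex set $R_q$ and crosses $\Gamma_\tau$, so $q\in P'$. □

*Proof of Theorem 1* For each cluster $C$ that meets $Q$ and has $\rho_C>0$, let $Q_C$ be the subset of $Q\cap C$ given by Lemma 7. For the other clusters, let $Q_C=Q\cap C$. The visited customers will be exactly $Q^*=\bigcup_CQ_C$. Property 3 then follows from (11).

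Let $i$ be active, and take $j\in Q\cap B_i$, say $j\in C$. By (9),
$$16\rho_C=g(o_C)\le\rho_C+r_i+g(i)\le\rho_C+5r_i.$$
So $r_i\ge3\rho_C$, and $B_i$ meets $Q_C$. This proves property 1.

To build the rings, take two copies of the forest $F$. For each nonempty $Q_C$ with $\rho_C>0$, add its closed walk and two copies of an edge from one of its points to a nearest point of $Z$. That edge has length at most $17\rho_C$. Every component of the resulting multigraph is Eulerian and contains exactly one depot. Traverse each component and shortcut all repeated vertices and all anchors outside $Q^*$. This gives a ring system visiting exactly $Q^*$.

By Lemma 5, Lemma 6 and (10), its expected length is at most
$$\frac{4\,l(x)}\theta+(34+4\pi)\sum_C\rho_C\,\mathbb E\,m_C\le(4+24K_0\chi^2)\,\frac{l(x)}\theta.$$
We may take $K=\max\{4+24K_0\chi^2,\ K_0^2\chi\}$. The vectors passed to Proposition 1 have sum at most $\chi u/\theta$, which gives the running time. □

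*Remark 2* The factor $1/\theta$ is necessary. Take one depot and one customer $i$ with $y_{ii}=\theta$. Then $r_i=0$, so $i$ must be visited, and the ring has length $l(x)/\theta$.

## 6 Instances in Three Dimensions

By the *full relaxation* we mean (1)–(5) together with the variable bounds, the path elimination constraints, and all additional inequalities of [20, Sec. 3.2]. The latter include the 2-matching and odd-hole inequalities.

**Theorem 2** *Consider Euclidean instances in $\mathbb R^3$ with any number of depots, zero visiting costs, and one nondecreasing assignment cost function shared by all customers.*

1. *There are such instances with arbitrarily large $u$ whose optimum is at least $\frac1{16}\log_2u$ times the value of the full relaxation.*
2. *For some constant $\gamma>0$, it is NP-hard to approximate the optimum within a factor $\gamma\log u$.*

*Proof* Let $S_1,\dots,S_N$ be nonempty sets covering $\{1,\dots,M\}$, and let $\sigma$ be the size of a smallest subcover. For an element $a$, put $t_a=a/M$ and
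$$\nu_a=\Big(\frac{1-t_a^2}{1+t_a^2},\ \frac{2t_a}{1+t_a^2}\Big).$$
These are rational unit vectors on a quarter circle. For $a\ne a'$,
$$\nu_a\cdot\nu_{a'}=1-\frac{2(t_a-t_{a'})^2}{(1+t_a^2)(1+t_{a'}^2)}\le1-\frac1{2M^2}.$$

Put $R=2M^2N^2$ and $\Delta^2=(R-1)^2+N^2$. The vertices in $\mathbb R\times\mathbb R^2$ are

- a depot $(s,\mathbf 0)$ for each $s\in\{1,\dots,N\}$,
- a customer $p_{sa}=(s,\nu_a)$, called a *relay*, whenever $a\in S_s$, and
- a customer $q_a=(0,R\nu_a)$, called a *sensor*, for each element $a$.

An assignment costs $0$ over a distance of at most $\Delta$, and $N$ otherwise.

The squared distance from $q_a$ to $p_{sa}$ is $s^2+(R-1)^2\le\Delta^2$. To a relay $p_{sa'}$ with $a'\ne a$, it is at least $(R-1)^2+R/M^2>\Delta^2$. To a depot, it is at least $R^2>\Delta^2$. Every relay can be assigned to its own depot for free.

Let *ring $s$* pass through depot $s$ and all its relays in angular order. Its length is at most $2+\pi/2<4$. The rings of a smallest cover therefore give a solution of cost at most $4\sigma$.

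Conversely, a solution that visits a sensor or pays for an assignment costs at least $N\ge\sigma$. In any other solution, the indices $s$ with a visited relay form a cover. Orient the rings. For each such $s$, some edge enters the set of its relays from outside, and this edge has length at least $1$. Hence
$$\sigma\le\mathrm{OPT}\le4\sigma.\tag{12}$$
Set cover is NP-hard to approximate within $(1-\varepsilon)\ln n$ on instances of size $n$ [7]. Our construction is polynomial and $u\le M+MN$, so part 2 follows.

For part 1, we use a standard set cover example [24]. Index elements and sets by the nonzero vectors of $\mathbb F_2^k$, with $a\in S_s$ when $\langle a,s\rangle=1$. Any $k-1$ vectors have a common nonzero orthogonal vector, so $\sigma\ge k$. Each element lies in $2^{k-1}$ sets, and $u\le4^k$.

Put $\lambda=2^{1-k}$, and let $x$ be $\lambda$ times the sum of the incidence vectors of all $N$ rings. Assign each relay to itself with value $\lambda$ and to its depot with value $1-\lambda$. Assign $q_a$ to each relay $p_{sa}$ with value $\lambda$. This point costs less than $4\lambda N<8$. By (12), it remains only to show that it is feasible.

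Fix an element $a$ and form a random solution as follows. Among the rings $s$ with $a\in S_s$, use exactly one, chosen uniformly, and assign $q_a$ to its relay $p_{sa}$. Use each ring with $a\notin S_s$ with probability $\lambda$. Assign unvisited relays to their own depots and the other sensors to any depot.

The mean of this solution agrees with $(x,y)$ on $x$, on all $y_{jj}$, and on the assignment variables of $q_a$ and of every relay. Since $a$ was arbitrary, $(x,y)$ satisfies every valid inequality in which the variables $y_{ij}$, $j\ne i$, occur for at most one customer $i$. This covers the full relaxation except for the odd-hole inequalities
$$y_{ij}+y_{jh}+y_{hi}\le1,\qquad x(\delta(S))\ge2(y_{ij}+y_{jh}+y_{hi}),$$
where $i,j,h\in S\subseteq T$ are distinct. Between distinct customers, $y$ is positive only on arcs from a sensor to a relay. A directed triangle contains at most one such arc, so these inequalities follow from (3) and (4). □

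## 7 Conclusion

We have shown that, in the Euclidean plane, monotonicity of the assignment costs is enough to keep the ring-star relaxation within a constant factor of the optimum. Only the degree, assignment and connectivity constraints are needed. In three dimensions, with many depots, the gap can be logarithmic even with all the inequalities of [20]. Our constant is very large, so it does not account for the small gaps observed in computations. Determining the true planar constant remains open, as does the extension to rings of bounded capacity.

## A Appendix

*Proof of Lemma 2* We use the Hanani–Tutte theorem [14,22]: a graph is planar if it has a drawing in which every two edges without a common end cross an even number of times. The parity argument adapts the one used for points and pseudo-disks in [4]; see also [15].

A subfamily of a separated family is separated, so we may assume $U=\mathcal C$. Enlarge the separating disks slightly to obtain concentric closed disks $\Omega_C\subsetneq\Omega_C^+$, with $C$ in the interior of $\Omega_C$ and the $\Omega_C^+$ pairwise disjoint. For each edge $e$ of the graph, choose a disk $B_e$ with $H_t(B_e)=e$. After a slight enlargement, we may take $B_e$ to be open, with the same cluster points inside and none on its boundary.

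Draw the vertex $C$ at the center of $\Omega_C$. For $e=\{C,C'\}$, choose $p\in C\cap B_e$ and $p'\in C'\cap B_e$, and start from the segment $pp'\subseteq B_e$. Whenever this segment cuts a chord from $\Omega^+_{C''}$ with $C''\notin e$, replace the chord by an arc of the boundary of $\Omega^+_{C''}$ that lies in $B_e$. Such an arc exists because a circle meets a disk in a connected set.

Call the resulting curve the *middle part* of $e$. It lies in $B_e$ and avoids $\Omega_{C''}$ for all $C''\notin e$. Complete the edge by joining $p$ and $p'$ to their centers inside $\Omega_C$ and $\Omega_{C'}$. A small perturbation puts the drawing in general position and preserves these properties.

Let $e=\{C,C'\}$ and $f$ be edges without a common end. They can cross only in their middle parts. Since
$$\mu(B_e\cap C)\ge t>\mu(B_f\cap C),$$
there is a point $q\in C\cap(B_e\setminus\overline{B_f})$. Likewise, there is a point $q'\in C'\cap(B_e\setminus\overline{B_f})$.

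Extend the middle part of $e$ to a closed curve by adding the segment $pq\subseteq\Omega_C\cap B_e$, the segment $p'q'\subseteq\Omega_{C'}\cap B_e$, and a path from $q$ to $q'$ in the connected open set $B_e\setminus\overline{B_f}$. This closed curve lies in $B_e$. Do the same for $f$, with the roles of $e$ and $f$ exchanged.

Each added path lies outside the disk containing the other closed curve. The four added segments lie in four disjoint disks $\Omega$, each of which is avoided by the middle part of the other edge. The two closed curves therefore meet exactly at the crossings of $e$ and $f$. Two closed plane curves that meet transversally cross an even number of times, so the Hanani–Tutte theorem applies. □
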